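# A Short Proof of the Risk Formula for Cross-Domain Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Han, Yang and Tong (2026) determined the high-dimensional excess risk of a ridge student supervised by a ridge teacher from another domain. We give a short, self-contained proof of their theorem, covering non-commuting covariances, arbitrary model shift, non-Gaussian data and almost sure convergence. The proof rests on one estimate, obtained by exchanging the samples one at a time for a fixed multiple of their covariance. It assumes no theorem from random matrix theory, and the only non-elementary result it quotes is Burkholder's martingale inequality. We also obtain a convergence rate and restore a term omitted from the printed formula.

## 1. Introduction

In knowledge distillation (KD), a student model learns from the predictions of a trained teacher (Hinton et al., 2015). In the cross-domain version, the teacher is fitted to source data $(X_1,y_1)$, and the student is fitted to target data $(X_2,y_2)$ with the loss

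$$\xi\,\ell(y_2^{\mathsf t},y_2^{\mathsf s})+(1-\xi)\,\ell(y_2,y_2^{\mathsf s}).\tag{1}$$

Here $y_2^{\mathsf t}$ and $y_2^{\mathsf s}$ are the two models' predictions, and $\xi\in\mathbb R$ is the imitation parameter. The domains may differ in both their covariances and their regression vectors.

Recently, Li et al. (2026, Theorem 3.1) computed the student's asymptotic excess risk when both models are ridge regressions. They split the estimation error into seven vectors and evaluate all the pairwise inner products. This requires deterministic equivalents for a sample resolvent $Q$ and for products $QAQ$. They import the first from Couillet & Liao (2022). They derive the second by a leave-one-out expansion, which also uses a tail bound for the norm of the data matrix, a fourth-moment computation and a separate concentration argument.

In this paper we prove the theorem, including both deterministic equivalents, by a shorter route. The appendix contains complete proofs. Our contributions are the following.

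- **One recursion for the resolvent.** A telescoping sum and an induction compare the resolvent directly with its deterministic equivalent (Lemma 2.3). No approximate fixed-point equation arises, so there is no stability analysis, and concentration comes from the same sum.

- **An explicit perturbation for $QAQ$.** We prescribe the deterministic equivalent and read off the regularizer that produces it. The formula for $QAQ$ is then a real difference quotient (Lemma 2.4). No perturbed fixed-point equation has to be solved, and no complex analysis is used.

- **The full theorem from one ridge calculation.** Up to a small error, a ridge fit turns a quadratic function of the estimator into a quadratic function of the signal. Using this twice gives the risk formula, with an $L^p$ error of order $M^{-1/4}$ in dimension $M$.

### 1.1. Related Works

**Risk of ridge regression and KD.** Single-domain risks were computed by Dobriban & Wager (2018) and Hastie et al. (2022), and risks under distribution shift by Patil et al. (2024). Our Lemma A.2 is a version of that calculation. Two-stage models were studied by Ildiz et al. (2025), Moniri & Hassani (2025) and, for commuting covariances, Dang et al. (2026). The idea of conditioning on the teacher and then treating the teacher's own randomness is known. Wu et al. (2026) use it for random features.

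**Deterministic equivalents.** The usual proof establishes concentration, derives an approximate fixed-point equation, and identifies its solution. Yaskov (2016) gives a short version for the spectral distribution in the isotropic case. Obtaining two-resolvent formulas by differentiating an additive perturbation is also standard (Wagner et al., 2012).

The shortest route to Theorem 3.1 that we can assemble from the literature is to condition on the teacher and quote Louart (2026, Theorem 1.6 and Corollary 1.7). Those results are more general than our Lemma 2.4 and have a better rate for $QAQ$. Their proofs use existence, stability and holomorphic dependence for a fixed-point equation with a matrix parameter, in addition to leave-one-out estimates. One could instead differentiate the theorem of Rubio & Mestre (2011). However, Stark & Dörnemann (2026) give a counterexample to a lemma in its proof, and their replacement treats the case without an additive perturbation.

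**Martingale interpolation.** Adding rank-one terms successively goes back to Marchenko & Pastur (1967). Von Soosten & Warzel (2019) exploit the approximate martingale property of Wigner resolvents along characteristics. The closest precedent for our method is Cheng & Montanari (2024), from whom we take the ideas of interpolating sample by sample and recovering derivatives from finite differences. They obtain dimension-free relative bounds under sub-Gaussian or convex concentration assumptions, using random interpolation parameters and stopping times. We show that for the present problem a deterministic linear path and one moment recursion suffice. Our claim of novelty concerns this simplified argument, and not the deterministic equivalents themselves.

### 1.2. Notations

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{\mathsf F}$. An exponent $p\ge2$ is fixed throughout. For a random matrix $Y$, put

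$$[Y]_p=\sup_{\|u\|=\|v\|=1}\|u^\top Yv\|_{L^p},$$

where $u,v$ are deterministic. The letters $c,C$ denote positive constants that depend only on $p$, $\xi$, the ridge penalties and the bounds in the hypotheses. A scalar or matrix is $O(r)$ if its norm is at most $Cr$ for every realization.

## 2. Preliminaries

### 2.1. Problem setup

For $i=1,2$, let $y_i=X_i^\top\beta_i+\varepsilon_i$ with $X_i\in\mathbb R^{M\times N_i}$. Fix $\lambda_{\mathsf t},\lambda_{\mathsf s}>0$ and $\xi\in\mathbb R$, and set

$$Q_1=(N_1^{-1}X_1X_1^\top+\lambda_{\mathsf t}I)^{-1},\qquad Q_2=(N_2^{-1}X_2X_2^\top+\lambda_{\mathsf s}I)^{-1}.$$

**Teacher model.** Ridge regression on the source data gives

$$\beta_{\mathsf t}=N_1^{-1}Q_1X_1(X_1^\top\beta_1+\varepsilon_1).\tag{2}$$

**Student model.** With squared loss and penalty $\lambda_{\mathsf s}$, minimizing (1) amounts to ridge regression on the labels $\xi X_2^\top\beta_{\mathsf t}+(1-\xi)y_2$. Thus

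$$\beta_{\mathsf s}=N_2^{-1}Q_2X_2\Big(X_2^\top\big[\beta_2+\xi(\beta_{\mathsf t}-\beta_2)\big]+(1-\xi)\varepsilon_2\Big).\tag{3}$$

**Assumption 2.1.** The objects $X_1,X_2,\varepsilon_1,\varepsilon_2$ are independent, and the following hold for $i=1,2$.

(a) $X_i=\Sigma_i^{1/2}Z_i$, where $\Sigma_i\succeq0$ is deterministic and $\|\Sigma_i\|\le C$. The entries of $Z_i$ are independent, with mean $0$, variance $1$ and $L^{2p}$ norm at most $C$.

(b) $M\le CN_i$.

(c) The entries of $\varepsilon_i$ are independent, with mean $0$, variance $\sigma^2$ and $L^{2p}$ norm at most $C$.

Assumptions 2.1–2.2 of Li et al. (2026) imply these conditions for every $p$. We do not need identically distributed entries, a lower bound on $M/N_i$, or their anti-concentration condition on the spectra.

The quantity of interest is the excess risk

$$\mathbf{ER}(\beta_{\mathsf s})=(\beta_{\mathsf s}-\beta_2)^\top\Sigma_2(\beta_{\mathsf s}-\beta_2).\tag{4}$$

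### 2.2. Random matrix theory

Consider either domain, drop its index, and call its penalty $\lambda$. Write

$$X=(x_1,\dots,x_N),\qquad \widehat\Sigma=N^{-1}XX^\top,\qquad Q=(\widehat\Sigma+\lambda I)^{-1},\qquad \operatorname{tr}=N^{-1}\operatorname{Tr}.$$

Define $a\in(0,1]$ and $\Pi$ by

$$\Pi=(\lambda I+a\Sigma)^{-1},\qquad a=(1+\operatorname{tr}\Sigma\Pi)^{-1}.\tag{5}$$

There is exactly one positive solution, because $a+\operatorname{tr}[a\Sigma(\lambda I+a\Sigma)^{-1}]$ is continuous and strictly increasing, vanishes at $0$, and is at least $1$ at $a=1$. In the notation of Li et al., $a=\lambda m(-\lambda)$ and $\Pi=\Pi(-\lambda)$. As in their paper, put

$$\mathcal S(A)=A+\frac{\operatorname{tr}(\Sigma\Pi A\Pi)}{D}\,\Sigma,\qquad D=a^{-2}-\operatorname{tr}[(\Sigma\Pi)^2],\qquad \Pi'=\Pi\mathcal S(I)\Pi.\tag{6}$$

**Lemma 2.2.** *We have $D\ge1$ and $\|\mathcal S(A)\|\le C\|A\|$. The matrix $T=\mathcal S(A)$ is the unique solution of*

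$$T-a^2\operatorname{tr}(\Sigma\Pi T\Pi)\,\Sigma=A.\tag{7}$$

Differentiating (5) shows that $\mathrm d\Pi^{-1}/\mathrm d\lambda$ solves (7) with $A=I$. Hence $\Pi'=-\mathrm d\Pi/\mathrm d\lambda$, which explains the notation.

The next lemma is the main estimate. It starts from the desired equivalent $P$ and gives the regularizer $B$ explicitly. This is a matrix form of the familiar device of reading the Marchenko–Pastur equation as a formula for $z$ in terms of $m$ (Silverstein & Choi, 1995).

**Lemma 2.3.** *Let $P\succ0$ be deterministic, and put*

$$\alpha=(1+\operatorname{tr}\Sigma P)^{-1},\qquad B=P^{-1}-\alpha\Sigma.$$

*If Assumption 2.1 holds and $B\succeq cI$, then $[(\widehat\Sigma+B)^{-1}-P]_p\le CN^{-1/2}$.*

Two choices of $P$ give the equivalents we need.

**Lemma 2.4.** *Under Assumption 2.1, for deterministic symmetric $A$ with $\|A\|\le C$,*

$$[Q-\Pi]_p\le CN^{-1/2},\qquad [QAQ-\Pi\mathcal S(A)\Pi]_p\le CN^{-1/4}.$$

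## 3. Theoretical Analysis

Let $\Pi_1,\Pi_1',\mathcal S_1$ correspond to $(\Sigma_1,N_1,\lambda_{\mathsf t})$, and let $\Pi_2,\Pi_2',\mathcal S_2$ correspond to $(\Sigma_2,N_2,\lambda_{\mathsf s})$. We keep the names

$$E_4=\Pi_2\mathcal S_2(\Sigma_2)\Pi_2,\qquad E_5=\Sigma_2\Pi_2,\qquad \gamma=\beta_1-\beta_2$$

from Li et al. (2026), and abbreviate

$$H=\Sigma_2-2\lambda_{\mathsf s}E_5+\lambda_{\mathsf s}^2E_4,\qquad h=(\lambda_{\mathsf s}^2E_4-\lambda_{\mathsf s}E_5)\beta_2.$$

The matrices $E_4,E_5,H$ are symmetric, and they have bounded norm by Lemma 2.2.

### 3.1. Deterministic regression parameters

**Theorem 3.1** (Li et al., 2026, with a rate). *Let $\beta_1,\beta_2$ be deterministic with $\|\beta_1\|,\|\beta_2\|\le C$. Define*

$$\begin{aligned}\widehat{\mathbf{Bias}}={}&\lambda_{\mathsf s}^2\beta_2^\top E_4\beta_2+2\xi h^\top(\gamma-\lambda_{\mathsf t}\Pi_1\beta_1)\\&+\xi^2\Big[\gamma^\top H\gamma-2\lambda_{\mathsf t}\gamma^\top H\Pi_1\beta_1+\lambda_{\mathsf t}^2\beta_1^\top\Pi_1\mathcal S_1(H)\Pi_1\beta_1\Big]\end{aligned}\tag{8}$$

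*and $\widehat{\mathbf{Var}}=V_1+V_2$, where*

$$V_1=\frac{\xi^2\sigma^2}{N_1}\operatorname{Tr}\big[H(\Pi_1-\lambda_{\mathsf t}\Pi_1')\big],\qquad V_2=\frac{(1-\xi)^2\sigma^2}{N_2}\operatorname{Tr}\big[\Sigma_2(\Pi_2-\lambda_{\mathsf s}\Pi_2')\big].\tag{9}$$

*Under Assumption 2.1,*

$$\big\|\mathbf{ER}(\beta_{\mathsf s})-\widehat{\mathbf{Bias}}-\widehat{\mathbf{Var}}\big\|_{L^p}\le CM^{-1/4}.\tag{10}$$

*If $p>4$, then $\mathbf{ER}(\beta_{\mathsf s})=\widehat{\mathbf{Bias}}+\widehat{\mathbf{Var}}+o_{a.s.}(1)$ as $M\to\infty$.*

In particular, moments of any order greater than eight suffice. Li et al. indicate this relaxation by a truncation argument, which our proof does not need.

*Remark 3.2 (Comparison with the printed formula).* Our variance is equation (8) of Li et al. To compare the biases, introduce their matrices

$$E_1=\Pi_1\mathcal S_1(\Sigma_2)\Pi_1,\qquad E_2=\Pi_1\mathcal S_1(E_4)\Pi_1,\qquad E_3=\Pi_1\mathcal S_1(E_5)\Pi_1.$$

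Since $\mathcal S_1$ is linear, substituting $H$ and $h$ in our bias gives

$$\begin{aligned}\widehat{\mathbf{Bias}}={}&\xi^2\lambda_{\mathsf t}^2\beta_1^\top(E_1+\lambda_{\mathsf s}^2E_2-2\lambda_{\mathsf s}E_3)\beta_1+\lambda_{\mathsf s}^2\beta_2^\top E_4\beta_2\\&+2\xi\lambda_{\mathsf t}\lambda_{\mathsf s}\beta_1^\top\Pi_1(E_5-\lambda_{\mathsf s}E_4)\beta_2\\&+\xi^2\gamma^\top(\lambda_{\mathsf s}^2E_4-2\lambda_{\mathsf s}E_5)\gamma+2\xi\beta_2^\top(\lambda_{\mathsf s}^2E_4-\lambda_{\mathsf s}E_5)\gamma\\&+2\xi^2\lambda_{\mathsf t}\gamma^\top(2\lambda_{\mathsf s}E_5-\lambda_{\mathsf s}^2E_4-\Sigma_2)\Pi_1\beta_1+\boxed{\xi^2\gamma^\top\Sigma_2\gamma}.\end{aligned}$$

This is their equation (7) plus the boxed term. The omission is evidently a misprint, since the term appears in their proof (their equation (19)) and in their Corollary 3.8. It is also necessary. If $\xi=1$, $\beta_1=0$ and $\sigma=0$, then $\beta_{\mathsf s}=0$ and the excess risk is exactly $\beta_2^\top\Sigma_2\beta_2$, while the unboxed terms sum to zero.

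### 3.2. Random regression parameters

Because (10) is uniform over bounded regression vectors, it also yields Theorem 3.3 of Li et al.

**Corollary 3.3.** *Suppose Assumption 2.1 holds with $p>4$. Let $\beta_1=\beta_2=\beta$ be independent of $(X_1,X_2,\varepsilon_1,\varepsilon_2)$. Suppose the entries of $\sqrt M\beta$ are independent, with mean $0$, variance $\tilde\sigma^2$ and $L^{2p}$ norm at most $C$. Then*

$$\mathbf{ER}(\beta_{\mathsf s})=\frac{\tilde\sigma^2}{M}\operatorname{Tr}\Big[\lambda_{\mathsf s}^2\Sigma_2\Pi_2'+2\xi\lambda_{\mathsf t}\lambda_{\mathsf s}(E_5-\lambda_{\mathsf s}E_4)\Pi_1+\xi^2\lambda_{\mathsf t}^2H\Pi_1'\Big]+\widehat{\mathbf{Var}}+o_{a.s.}(1).$$

## 4. Extension

Independence of the coordinates within a column of $Z_i$ is used only through the two bounds in Lemma A.1. Theorem 3.1 and Corollary 3.3 therefore hold, with the same proofs, whenever the columns are independent, have second-moment matrix $I$, and satisfy those bounds.

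## 5. Conclusion

The risk formula for cross-domain KD follows from one replacement estimate, one difference quotient and two applications of a ridge calculation. We have not optimized the rate $M^{-1/4}$, which comes from the difference quotient. Our constants depend on the positive penalties, so the separate ridgeless results of Li et al. are not reproved here.

## A. Proofs

### A.1. Basic Tools

For martingale differences $d_1,\dots,d_n$ in $L^p$, $p\ge2$, Burkholder's inequality (Burkholder, 1973) and the triangle inequality in $L^{p/2}$ give

$$\Big\|\sum_kd_k\Big\|_{L^p}^2\le C_p\Big\|\sum_kd_k^2\Big\|_{L^{p/2}}\le C_p\sum_k\|d_k\|_{L^p}^2,\tag{11}$$

where $C_p$ depends only on $p$. The following consequence is standard (compare Bai & Silverstein, 2010, Lemma B.26).

**Lemma A.1.** *Let $z$ have independent centered entries with $\|z_j\|_{L^{2p}}\le C$. For every deterministic vector $v$ and matrix $F$,*

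$$\|v^\top z\|_{L^{2p}}\le C\|v\|,\qquad \|z^\top Fz-\mathbb Ez^\top Fz\|_{L^p}\le C\|F\|_{\mathsf F}.$$

**Proof.** The first bound is (11) with exponent $2p$. For the second, we may take $F$ symmetric. The centered form is the sum of the martingale differences

$$d_j=F_{jj}(z_j^2-\mathbb Ez_j^2)+2z_j\sum_{i<j}F_{ij}z_i.$$

The first bound gives $\|d_j\|_{L^p}^2\le C\sum_iF_{ij}^2$, so (11) applies. ∎

We use two further elementary facts. Writing a trace as the sum of $M$ diagonal entries shows that, for deterministic $A$,

$$\|\operatorname{tr}AY\|_{L^p}\le\frac MN\|A\|\,[Y]_p.\tag{12}$$

If $K\succeq cI$ and $K+F\succeq cI$, two applications of the resolvent identity give

$$(K+F)^{-1}=K^{-1}-K^{-1}FK^{-1}+O(\|F\|^2).\tag{13}$$

Lemmas 2.2–2.4 are proved from these tools in Appendices A.4–A.6.

### A.2. Proof of Theorem 3.1

We first treat a single ridge fit, in the notation of Section 2.2.

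**Lemma A.2.** *Let $\hat\beta=N^{-1}QX(X^\top b+\eta\varepsilon)$, with $b,\eta$ deterministic and $|\eta|\le C$. Let $f(\theta)$ be a deterministic polynomial of degree at most two with quadratic part $\theta^\top A\theta$, where $A$ is symmetric and $\|A\|,\|\nabla f(0)\|\le C$. Define*

$$\bar f(b)=f(b)-\lambda\nabla f(b)^\top\Pi b+\lambda^2b^\top\Pi\mathcal S(A)\Pi b+\eta^2\sigma^2\operatorname{tr}[A(\Pi-\lambda\Pi')].\tag{14}$$

*Under Assumption 2.1, $\|f(\hat\beta)-\bar f(b)\|_{L^p}\le C(1+\|b\|^2)N^{-1/4}$.*

**Proof.** Since $Q\widehat\Sigma=I-\lambda Q$, we have $\hat\beta=\mu+W\varepsilon$, where

$$\mu=b-\lambda Qb,\qquad W=\frac\eta NQX,\qquad WW^\top=\frac{\eta^2}N(Q-\lambda Q^2).$$

In particular, $\|\mu\|\le\|b\|$ and $\|W\|^2\le C/N$, so the $N\times N$ matrix $W^\top AW$ has Frobenius norm at most $CN^{-1/2}$. Expand

$$f(\hat\beta)=f(\mu)+\nabla f(\mu)^\top W\varepsilon+\varepsilon^\top W^\top AW\varepsilon.$$

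By Lemma A.1, applied conditionally on $X$, the last two terms differ from their conditional means by at most $C(1+\|b\|)N^{-1/2}$ in $L^p$. Up to this error, $f(\hat\beta)$ therefore equals

$$f(b)-\lambda\nabla f(b)^\top Qb+\lambda^2b^\top QAQb+\eta^2\sigma^2\operatorname{tr}[A(Q-\lambda Q^2)].$$

Lemma 2.4 and (12) replace $Q$, $QAQ$ and $Q^2$ by $\Pi$, $\Pi\mathcal S(A)\Pi$ and $\Pi'$, within the stated error. ∎

**The student.** Condition on $(X_1,\varepsilon_1)$ and put $d=\beta_{\mathsf t}-\beta_2$. By (3), Lemma A.2 applies in the target domain with

$$b=\beta_2+\xi d,\qquad \eta=1-\xi,\qquad f(\theta)=(\theta-\beta_2)^\top\Sigma_2(\theta-\beta_2).$$

Formula (14) becomes

$$\bar f(b)=\xi^2d^\top\Sigma_2d-2\xi\lambda_{\mathsf s}d^\top E_5b+\lambda_{\mathsf s}^2b^\top E_4b+V_2.$$

Substituting $b=\beta_2+\xi d$ shows that $\bar f(b)=g(\beta_{\mathsf t})$, where

$$g(\theta)=\xi^2(\theta-\beta_2)^\top H(\theta-\beta_2)+2\xi h^\top(\theta-\beta_2)+\lambda_{\mathsf s}^2\beta_2^\top E_4\beta_2+V_2.$$

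Integrating the $p$-th power of the conditional bound gives

$$\|\mathbf{ER}(\beta_{\mathsf s})-g(\beta_{\mathsf t})\|_{L^p}\le C\,\big\|1+\|\beta_{\mathsf t}\|^2\big\|_{L^p}\,M^{-1/4}.\tag{15}$$

**The teacher.** By (2), Lemma A.2 applies in the source domain with $b=\beta_1$ and $\eta=1$. Taking the polynomial $\|\theta\|^2$ shows that $\|\beta_{\mathsf t}\|^2$ is bounded in $L^p$, so the right side of (15) is at most $CM^{-1/4}$. Taking the polynomial $g$ gives $\|g(\beta_{\mathsf t})-\bar g(\beta_1)\|_{L^p}\le CM^{-1/4}$, where

$$\begin{aligned}\bar g(\beta_1)&=g(\beta_1)-2\lambda_{\mathsf t}(\xi^2H\gamma+\xi h)^\top\Pi_1\beta_1+\xi^2\lambda_{\mathsf t}^2\beta_1^\top\Pi_1\mathcal S_1(H)\Pi_1\beta_1+V_1\\&=\widehat{\mathbf{Bias}}+\widehat{\mathbf{Var}}.\end{aligned}$$

This proves (10). By Markov's inequality, the absolute error exceeds a fixed $\delta>0$ with probability at most $C\delta^{-p}M^{-p/4}$. For $p>4$ this is summable in $M$, and the Borel–Cantelli lemma gives almost sure convergence. ∎

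### A.3. Proof of Corollary 3.3

For deterministic $F$ of bounded norm, Lemma A.1 gives $\|\beta^\top F\beta-\tilde\sigma^2M^{-1}\operatorname{Tr}F\|_{L^p}\le CM^{-1/2}$, so this difference is $o_{a.s.}(1)$. Taking $F=I$ shows that, almost surely, $\|\beta\|^2\le\tilde\sigma^2+1$ for all large $M$.

On the event $\{\|\beta\|^2\le\tilde\sigma^2+1\}$, apply (10) conditionally on $\beta$. Since $\gamma=0$, Borel–Cantelli gives $\mathbf{ER}(\beta_{\mathsf s})=\beta^\top F\beta+\widehat{\mathbf{Var}}+o_{a.s.}(1)$ with

$$F=\lambda_{\mathsf s}^2\Pi_2\mathcal S_2(\Sigma_2)\Pi_2+2\xi\lambda_{\mathsf t}\lambda_{\mathsf s}(E_5-\lambda_{\mathsf s}E_4)\Pi_1+\xi^2\lambda_{\mathsf t}^2\Pi_1\mathcal S_1(H)\Pi_1.$$

To evaluate $\operatorname{Tr}F$, use $\operatorname{tr}[\Pi\mathcal S(A)\Pi]=\operatorname{tr}(A\Pi')$. By (6), both sides equal $\operatorname{tr}(A\Pi^2)+D^{-1}\operatorname{tr}(A\Pi\Sigma\Pi)\operatorname{tr}(\Sigma\Pi^2)$. ∎

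### A.4. Proof of Lemma 2.2

Since $0\preceq\Sigma\Pi\preceq a^{-1}I$, equation (5) gives

$$D\ge a^{-1}(a^{-1}-\operatorname{tr}\Sigma\Pi)=a^{-1}\ge1.$$

The bound on $\mathcal S(A)$ follows from $\|\Pi\|\le1/\lambda$. Any solution of (7) has the form $T=A+\kappa\Sigma$, and for such $T$ the equation reduces to $\kappa D\,\Sigma=\operatorname{tr}(\Sigma\Pi A\Pi)\,\Sigma$. ∎

### A.5. Proof of Lemma 2.3

For $0\le k\le N$, define

$$G_k=\Big(B+\frac1N\sum_{j\le k}x_jx_j^\top+\frac{N-k}N\,\alpha\Sigma\Big)^{-1},\qquad r_k=[G_k-P]_p.$$

Then $G_0=P$ and $G_N=(\widehat\Sigma+B)^{-1}$, so we must bound $r_N$. Fix unit vectors $u,v$, put $\Delta_k=Nu^\top(G_k-G_{k-1})v$, and let $\mathbb E_k$ denote expectation given $x_1,\dots,x_k$.

**One exchange.** Fix $k\ge1$ and remove the term being exchanged:

$$R=(G_k^{-1}-N^{-1}x_kx_k^\top)^{-1}=(G_{k-1}^{-1}-N^{-1}\alpha\Sigma)^{-1}.$$

This matrix depends only on $x_1,\dots,x_{k-1}$, and $0\prec R\preceq c^{-1}I$. Set

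$$q=N^{-1}x_k^\top Rx_k\ge0,\qquad w=(u^\top Rx_k)(v^\top Rx_k).$$

The Sherman–Morrison formula and (13) give

$$G_k=R-\frac{Rx_kx_k^\top R}{N(1+q)},\qquad G_{k-1}=R-\frac\alpha NR\Sigma R+O(N^{-2}).$$

Since $\mathbb E_{k-1}w=u^\top R\Sigma Rv$, subtraction yields

$$\Delta_k=\alpha\,\mathbb E_{k-1}w-\frac w{1+q}+O(N^{-1}).\tag{16}$$

Apply Lemma A.1 to the $k$-th column of $Z$. With Cauchy–Schwarz and $\|\Sigma^{1/2}R\Sigma^{1/2}\|_{\mathsf F}^2\le CN$, it gives

$$\mathbb E_{k-1}|w|^p\le C,\qquad \mathbb E_{k-1}(q-\operatorname{tr}\Sigma R)^2\le C/N.\tag{17}$$

In particular, $\|\Delta_k\|_{L^p}\le C$.

The map $s\mapsto(1+s)^{-1}$ is $1$-Lipschitz on $[0,\infty)$, so the definition of $\alpha$ implies $|\alpha-(1+q)^{-1}|\le|q-\operatorname{tr}\Sigma P|$. Hence (16), (17) and Cauchy–Schwarz give

$$|\mathbb E_{k-1}\Delta_k|\le\mathbb E_{k-1}\big(|w|\,|q-\operatorname{tr}\Sigma P|\big)+\frac CN\le\frac C{\sqrt N}+C\,|\operatorname{tr}\Sigma(R-P)|.$$

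As $R=G_{k-1}+O(N^{-1})$, inequality (12) now shows that

$$\|\mathbb E_{k-1}\Delta_k\|_{L^p}\le C(N^{-1/2}+r_{k-1}).\tag{18}$$

**Summing the exchanges.** For $n\le N$,

$$u^\top(G_n-P)v=\frac1N\sum_{k=1}^n(\Delta_k-\mathbb E_{k-1}\Delta_k)+\frac1N\sum_{k=1}^n\mathbb E_{k-1}\Delta_k.$$

Bound the first sum by (11) and the second by (18), and take the supremum over $u,v$. This gives

$$r_n\le\frac C{\sqrt N}+\frac CN\sum_{k=0}^{n-1}r_k.$$

Since $r_0=0$, induction yields $r_n\le CN^{-1/2}(1+C/N)^n\le Ce^CN^{-1/2}$. ∎

### A.6. Proof of Lemma 2.4

Taking $P=\Pi$ in Lemma 2.3 gives $\alpha=a$ and $B=\lambda I$, which proves the first bound.

For the second, put $T=\mathcal S(A)$ and $t=N^{-1/4}$. We may assume that $N$ is large, since $QAQ$ and $\Pi T\Pi$ have bounded norm. Now take $P=(\Pi^{-1}+tT)^{-1}$ in Lemma 2.3. By (13) and (7),

$$\begin{aligned}P&=\Pi-t\,\Pi T\Pi+O(t^2),\\ \alpha&=a+ta^2\operatorname{tr}(\Sigma\Pi T\Pi)+O(t^2),\\ B&=\lambda I+tT+(a-\alpha)\Sigma=\lambda I+tA+O(t^2).\end{aligned}$$

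Thus $B\succeq(\lambda/2)I$, and (13) gives $(\widehat\Sigma+B)^{-1}=Q-tQAQ+O(t^2)$. Subtracting the expansion of $P$, we obtain

$$t\,(QAQ-\Pi T\Pi)=(Q-\Pi)-\big((\widehat\Sigma+B)^{-1}-P\big)+O(t^2).$$

Lemma 2.3 bounds both differences on the right, so

$$[QAQ-\Pi T\Pi]_p\le C\big(t^{-1}N^{-1/2}+t\big)=2CN^{-1/4}.\qquad∎$$
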